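# Sharp Identifiability Thresholds for Phase Retrieval with Two-Sided Gaussian Measurements and an Unknown Patch Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many measurements $|GXH^*|^2$, with complex Gaussian matrices $G$ and $H$, are needed to identify a real $N\times N$ image whose patches are sparse in an unknown dictionary. Our setting is noiseless, with $N\to\infty$. The patches are nonoverlapping, have a fixed number $s$ of pixels, and use $k$ atoms each, with i.i.d. supports and continuously distributed coefficients. Let $G$ and $H$ have $\alpha N$ and $\beta N$ rows. For every dictionary and support distribution, we show that losing the phases, the supports and the dictionary adds just one requirement to those of the linear problem, namely $\alpha\beta>k/s$ (up to boundary cases). For balanced support distributions, such as uniform supports in a basis, the threshold is exactly $\min\{\alpha\beta,2\alpha,2\beta\}=k/s$. The results also cover $H=G$. They concern uniqueness and provide no efficient algorithm.

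**Index Terms**—Phase retrieval, dictionary learning, Kronecker measurements, identifiability.

## I. Introduction

Phase retrieval asks for a signal given only the magnitudes of linear measurements. Sparsity should reduce the amount of data this requires, even if the sparsifying dictionary has yet to be found. The DOLPHIn method of Tillmann, Eldar and Mairal [1] pursues this idea by estimating an image and a patch dictionary together. Two of its four test operators are

$$X\mapsto GXH^*\qquad\text{and}\qquad X\mapsto GXG^*,\tag{1}$$

with complex Gaussian $G$ and $H$. In [1], they are used with 16 measurements per pixel. That paper does not analyze how many measurements are needed, and it closes by asking what the loss of phase costs compared with linear measurements.

In this work, we find the limit of undersampling for the operators (1) in a noiseless random model. A lower bound comes from counting: with $k$ free coefficients for every $s$ pixels, at least $k/s$ intensities per pixel are necessary. The difficulty is to decide when this bound is attained. Dimension-counting proofs of uniqueness normally spend one independent random vector on each measurement. In (1), only $O(N)$ random vectors generate order $N^2$ measurements, and the count can indeed be far from sufficient (Section V).

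We show that every obstruction beyond the count is already present in the linear problem with known dictionary and known supports. We then solve that linear problem for balanced support distributions. We also treat models in which every patch uses the constant atom, when $k\ge4$ and $G,H$ have equal size. For $8\times8$ patches with $k=8$, the limit in both cases is $1/8$ measurement per pixel.

Section II reviews earlier work and states the results. Section III treats the linear problem, and Section IV removes the phases and the knowledge of the dictionary. Section V discusses consequences and limitations. The longest proof is given in the appendix.

## II. Separable Measurements Meet Patch Sparsity

### A. Prior and Related Work

Linear measurements of the form (1) are the subject of Kronecker compressed sensing [2]. Dasarathy et al. [3] recover an $N\times N$ matrix with at most $d$ nonzeros per row and column by $\ell_1$-minimization, using factors with $O(\sqrt{dN}\log N)$ rows. Their method is efficient and stable. However, it assumes a known basis and yields no compression at the constant densities of patch models.

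For unknown dictionaries, Gleichman and Eldar [4] showed that applying one compressive matrix to all signals does not give uniqueness without further constraints. Uniqueness in phase retrieval by dimension counting goes back to Balan, Casazza and Edidin [5]; our last step uses the semialgebraic form of this argument due to Dym and Gortler [6]. Edidin and Suresh [7] treat Fourier magnitudes of signals that are sparse in a known generic basis.

The closest mathematical work concerns tensor codes and the associated matroids [8]. Pfister, Sprumont and Zémor [9] proved that tensor products of random binary linear codes, and their duals, achieve capacity on the erasure channel. Lemma 4 below is the analogous statement for our operator, and we claim no novelty for its method. That method is the symmetry argument of Kudekar et al. [10], in the large-orbit form of Kumar, Calderbank and Pfister [11]. Our contribution is the passage to general patch subspaces, to phaseless data, and to exact uniqueness over all dictionaries. We know of no earlier identifiability threshold for patch-sparse phase retrieval with (1).

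### B. Model and Main Results

Fix a patch side $b\ge2$, let $s=b^2$ and $1\le k<s$, and put $\theta=k/s$. Fix a dictionary $D\in\mathbb R^{s\times n}$ and a probability distribution on sets of $k$ linearly independent atoms.

An image of side $N=bq$ consists of $q^2$ nonoverlapping patches. Each patch $(i,j)$ receives an independent support, whose atoms span a subspace $V_{ij}\subset\mathbb R^{b\times b}$. Thus
$$V=\bigoplus_{i,j}V_{ij}\subset\mathbb R^{N\times N},\qquad \dim V=kq^2=\theta N^2 .$$
Given $V$, the image $\hat X$ is drawn from any distribution with a density on $V$.

The matrices $G$ and $H$ have $\lceil\alpha N\rceil$ and $\lceil\beta N\rceil$ rows and i.i.d. complex Gaussian entries, independent of $(V,\hat X)$. They are independent of each other, except in the *tied case*, where $\alpha=\beta$ and $H=G$.

The decoder knows neither $D$ nor the supports. Fix any $n'$ with $n\le n'=o(N)$. Let $\Sigma$ be the set of real images whose patch matrix equals $D'A'$ for some $D'\in\mathbb R^{s\times n'}$ and some $A'$ with at most $kq^2$ nonzero entries. For nonoverlapping patches, $\Sigma$ contains every image that is represented exactly in the sparsity-constrained model of [1, Section IV-G]. We say that

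- *linear recovery* holds if $\hat X$ is the only $X\in\Sigma$ with $GXH^*=G\hat XH^*$;
- *phaseless recovery* holds if $\pm\hat X$ are the only $X\in\Sigma$ with $|GXH^*|=|G\hat XH^*|$ entrywise.

"With high probability" (w.h.p.) refers to $q\to\infty$. Dimensions and ranks are real unless stated otherwise.

Call $(\alpha,\beta)$ *admissible* if, for independent $G$ and $H$, the kernel of $Z\mapsto GZH^*$ on $V$ has expected dimension $o(N^2)$. This asks only that the linear problem with known $V$ have nearly full rank. Increasing $\alpha$ or $\beta$ preserves admissibility.

**Theorem 1.** *The following holds for every dictionary and support distribution, in both the independent and the tied case.*

1. *Let $(\alpha_0,\beta_0)$ be admissible, $\alpha>\alpha_0$ and $\beta>\beta_0$. Then linear recovery holds w.h.p. If also $\alpha\beta>\theta$, then phaseless recovery holds w.h.p.*
2. *If either kind of recovery holds w.h.p., then $(\alpha,\beta)$ is admissible. If phaseless recovery holds w.h.p., then also $\alpha\beta\ge\theta$.*

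Call the support distribution *balanced* if
$$\mathbb E\dim(V_{11}\cap W)\le\theta\dim W\quad\text{for every subspace }W\subset\mathbb R^{b\times b}.\tag{2}$$
This is a subspace condition of Brascamp–Lieb type. It holds if we choose a basis among the atoms, by any random rule, and then $k$ of its elements uniformly. Indeed, in that basis the nonzero vectors of $W$ have exactly $\dim W$ possible leading positions, and $\dim(V_{11}\cap W)$ is at most the number of these that lie in the support. In particular, (2) holds for uniform supports if $n\ge s$ and any $s$ atoms are independent.

With $\bar\alpha=\min\{\alpha,1\}$ and $\bar\beta=\min\{\beta,1\}$, define
$$\kappa(\alpha,\beta)=2\bar\alpha\bar\beta-(2\bar\alpha-1)_+(2\bar\beta-1)_+ .$$

**Theorem 2.** *Let the support distribution be balanced. In both the independent and the tied case:*

1. *Linear recovery holds w.h.p. if $\theta<\kappa(\alpha,\beta)$.*
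2. *Phaseless recovery holds w.h.p. if $\theta<\min\{\alpha\beta,2\alpha,2\beta\}$.*

*If the respective inequality is strictly reversed, then for large $N$, every $G,H$ of these sizes, and almost every $\hat X\in V$, a continuum of images in $V$ gives the same data as $\hat X$.*

Patches of nonnegative images have a nonzero mean, so it is natural to use the constant atom $\mathbf 1$ in every support. Call the distribution *balanced modulo constants* if $\mathbf 1\in V_{11}$ always, and $V_{11}/\mathbb R\mathbf 1$ satisfies (2) in $\mathbb R^{b\times b}/\mathbb R\mathbf 1$ with $\theta$ replaced by $(k-1)/(s-1)$. An example is the constant atom together with $k-1$ other DCT atoms chosen uniformly.

**Theorem 3.** *Let the distribution be balanced modulo constants, $k\ge4$ and $\alpha=\beta$. In both the independent and the tied case, phaseless recovery holds w.h.p. if $\alpha^2>k/s$. If $\alpha^2<k/s$, it fails in the sense of Theorem 2.*

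We use "generic" to mean outside a set of measure zero. A matrix that depends polynomially on real parameters has its maximal rank generically, so any special choice of parameters bounds the generic rank from below. We also use standard facts on semialgebraic dimension [12], notably the following.

**Counting principle.** Suppose that, in a semialgebraic family indexed by $z\in\mathcal Z$, each set of "bad" parameters has codimension greater than $\dim\mathcal Z$. Then a generic parameter is bad for no $z$.

## III. The Linear Problem

### A. Randomly Placed Pixels

We first compute the rank on all real $q\times q$ matrices. Let $G,H$ be generic with $q$ columns, and let their row spaces $U,U'\subset\mathbb C^q$ have complex dimensions $a,a'$. The rank of $Z\mapsto GZH^*$ is
$$\dim_{\mathbb C}\big(U\otimes\overline{U'}+\overline U\otimes U'\big)=2aa'-(2a-q)_+(2a'-q)_+,\tag{3}$$
because the two summands intersect in $(U\cap\overline U)\otimes(U'\cap\overline{U'})$. If $G,H$ have $\alpha q+O(1)$ and $\beta q+O(1)$ rows, this equals $\kappa(\alpha,\beta)q^2+O(q)$.

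**Lemma 4.** *Let $G,H$ be as above, and let $S_t\subset[q]^2$ contain each position independently with probability $t\le\kappa(\alpha,\beta)$. On real matrices supported in $S_t$, the map $Z\mapsto GZH^*$ has expected rank $tq^2-o(q^2)$.*

*Proof.* Let $r(S)$ be the generic rank on matrices supported in $S$. It is invariant under row and column permutations. Hence
$$h(t)=\Pr\big[r(S_t\cup\{e\})=r(S_t\setminus\{e\})\big]$$
does not depend on the position $e$. We have $\frac{d}{dt}\mathbb E\,r(S_t)=q^2(1-h(t))$, so (3) gives $\int_0^1(1-h)=\kappa+o(1)$.

The event defining $h$ is increasing. Let $I_f$ be the probability that position $f$ is pivotal for it. Russo's formula and Talagrand's inequality [13, Corollary 1.2] give
$$h'=\sum_f I_f\ge c\,h(1-h)\log\big(1/\max_f I_f\big)$$
with an absolute constant $c>0$. The stabilizer of $e$ has orbits of size at least $q-1$ on the other positions, so $\max_fI_f\le h'/(q-1)$. Distinguishing whether $h'\ge\sqrt{q-1}$, we obtain $h'\ge c'h(1-h)\log q$. Thus $\int_0^1h(1-h)\to0$.

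Fix $t<\kappa$. If $h(t)\ge\delta>0$ along a subsequence, then $\int_t^1(1-h)\le\delta^{-1}\int_0^1h(1-h)\to0$ along it. This would give $\kappa\le t$. Hence $h\to0$ pointwise on $[0,\kappa)$, and integration proves the claim. ∎

### B. From Pixels to Patches

**Proposition 5.** *For a balanced distribution, $(\alpha,\beta)$ is admissible whenever $\theta\le\kappa(\alpha,\beta)$. For a distribution balanced modulo constants with $k\ge4$, the pair $(\sqrt\theta,\sqrt\theta)$ is admissible.*

*Proof.* Let $V_0=\{0\}$ in the first case and $V_0=\mathbb R\mathbf 1$ in the second. Put $d_0=\dim V_0$ and $\theta'=(k-d_0)/(s-d_0)$. We compare $V$ with a model in which each patch space is $\mathbb R^{b\times b}$ with probability $\theta'$ and $V_0$ otherwise, independently. Its expected dimension is also $kq^2$.

Fix generic $G,H$ and replace the patch spaces one at a time. Condition on all spaces but the one at $(i,j)$. Let $W$ consist of the patches at $(i,j)$ whose measurements lie in the span of the measurements of the other spaces, and put $W'=W+V_0$. A patch space $U\supset V_0$ increases the rank by
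$$(\dim W'-\dim W)+\big(\dim(U+W')-\dim W'\big).$$
For $U=V_{ij}$, balance bounds the expectation of the second term from below by
$$(k-d_0)-\theta'(\dim W'-d_0)=\theta'(s-\dim W').$$
This is exactly its expectation in the comparison model. So replacement never increases the expected rank, and it suffices to treat the comparison model.

Choose an orthonormal basis $w_1,\dots,w_b$ of $\mathbb R^b$ with $w_1$ constant. For an image with patches $Z_{ij}$, let $Z^{uv}$ be the $q\times q$ matrix with entries $w_u^\top Z_{ij}w_v$. Specialize $G$ to a stack of blocks $G_u(I_q\otimes w_u^\top)$, where $G_u$ is generic with $\lfloor\alpha^{(u)}q\rfloor$ rows. Specialize $H$ likewise, with ratios $\beta^{(v)}$. This is possible if
$$\sum_u\alpha^{(u)}\le\alpha b,\qquad\sum_v\beta^{(v)}\le\beta b .$$
The map then splits into the $s$ maps $Z^{uv}\mapsto G_uZ^{uv}H_v^*$. Each $Z^{uv}$ has a Bernoulli support of density $\theta'$, except that $Z^{11}$ has density $1$ in the second case. By Lemma 4, it suffices that each density be at most $\kappa(\alpha^{(u)},\beta^{(v)})$.

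In the first case, take $\alpha^{(u)}=\alpha$ and $\beta^{(v)}=\beta$. In the second, put
$$\xi=\frac{\sqrt k-1}{b-1},\qquad\eta=\frac{\sqrt k+1}{b+1},$$
so that $\xi,\eta\le1$ and $\theta'=\xi\eta$. Take $\alpha^{(1)}=1$ and $\beta^{(1)}=1/2$, and for $u,v\ge2$ take $\alpha^{(u)}=\xi$ and $\beta^{(v)}=\eta/2$. The first sum is $\sqrt k=b\sqrt\theta$. The second is at most $1+\sqrt k/2\le\sqrt k$. The four values of $\kappa$ are $1,\xi,\eta$ and $\xi\eta$, as required. ∎

## IV. Recovery Without Phases or Dictionary

Up to a factor of $2$, the derivative of $X\mapsto|GXH^*|^2$ is
$$J_{X,G,H}(Z)=\Re\big(\overline{GXH^*}\odot GZH^*\big),$$
where $\odot$ is the entrywise product. We first show that its kernel on $V$ has dimension $o(N^2)$. We then eliminate that kernel, and finally pass from local to global uniqueness.

### A. Discarding the Phases

To begin with, we replace $GXH^*$ by a free matrix $\Omega$.

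**Lemma 6.** *Let $U$ be a space of real matrices. Suppose that $Z\mapsto GZH^*$ has rank $r$ on $U$ for generic $G,H$ with $m_1,m_2$ rows. For generic $G,H$ and $\Omega\in\mathbb C^{m_1\times m_2}$, the map $Z\mapsto\Re(\overline\Omega\odot GZH^*)$ has rank $\min\{m_1m_2,r\}$ on $U$.*

*Proof.* The upper bound is clear. Let $E=[m_1]\times[m_2]$. For $B\subset E$, let $\rho(B)$ be the generic rank of the real and imaginary parts of the entries indexed by $B$.

Taking each $\Omega_e\in\{1,\mathrm i\}$ selects one of these two functionals for every $e$. By the defect form of Rado's theorem [14, Section 11.2], the largest rank of such a selection is
$$\min_{B\subset E}\big(|E\setminus B|+\rho(B)\big).\tag{4}$$

Order $E$, and let $\delta_e$ be the increase of $\rho$ when $e$ is added to its predecessors. Submodularity gives $\rho(B)\ge\sum_{e\in B}\delta_e$. Moreover, $\rho$ is invariant under permutations of the rows of $G$ and of $H$, which act transitively on $E$. Averaging over the images of $B$ gives $\rho(B)\ge r|B|/|E|$. Hence (4) is at least $\min\{|E|,r\}$. ∎

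The actual matrix $GXH^*$ is not free. We get around this by using an $\Omega$ of bounded rank, which a bounded number of patches can produce.

**Proposition 7.** *Let $(\alpha_0,\beta_0)$ be admissible, $\alpha_1>\alpha_0$ and $\beta_1>\beta_0$. Let $G_1,H_1$ be generic with $\lfloor\alpha_1N\rfloor$ and $\lfloor\beta_1N\rfloor$ rows. In the tied case, assume $\alpha_0=\beta_0$, $\alpha_1=\beta_1$ and $H_1=G_1$.*

*Then the kernel of $Z\mapsto G_1ZH_1^*$ on $V$ has dimension $o(N^2)$ in probability. If $\alpha_0\beta_0\ge\theta$, the same holds for $J_{X,G_1,H_1}$ with generic $X\in V$.*

*Proof.* We prove the second statement; omitting $\Omega$ proves the first. Fix $\varepsilon>0$. Consider a square tile of patches with side $N_0$, a large fixed multiple of $b$. Take generic $G_0,H_0,\Omega_0$ for this tile, where $G_0$ and $H_0$ have $\lceil\alpha_0N_0\rceil\le\alpha_1N_0$ and $\lceil\beta_0N_0\rceil\le\beta_1N_0$ rows.

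There are at least $\theta N_0^2$ measurements of the tile. By Lemma 6 and admissibility, we can choose $N_0$ so that
$$Z\mapsto\Re(\overline{\Omega_0}\odot G_0ZH_0^*)$$
has expected nullity at most $\varepsilon N_0^2$ on the random tile space.

Let $R$ be the complex rank of $\Omega_0$. Reserve the first $2R$ patch rows and patch columns. Cover the rest of the image by tiles, leaving $O(N)$ pixels uncovered in total. On the tiled coordinates, let $G_1$ and $H_1$ be block diagonal with blocks $G_0$ and $H_0$, and pad with zeros.

Let $\Omega$ be the array of copies of $\Omega_0$, padded in the same way. It has rank $R$, so $\Omega=\sum_{l=1}^Ru_lv_l^*$. Choose $X\in V$ supported on the patches $(l,R+l)$, $1\le l\le R$, with an entry $X_{a_lc_l}=1$ in the $l$-th of them. Set column $a_l$ of $G_1$ to $u_l$, column $c_l$ of $H_1$ to $v_l$, and all other reserved columns to zero. Then $G_1XH_1^*=\Omega$.

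On images supported in the tiles, $J_{X,G_1,H_1}$ is now the direct sum of the tile maps. By the law of large numbers, its nullity on $V$ is at most $2\varepsilon N^2$ w.h.p.

In the tied case, choose $\lceil1/\varepsilon\rceil$ jointly generic blocks and repeat them cyclically along the diagonal of $G_1$. Discard the tiles whose row and column blocks coincide, which form a fraction at most $\varepsilon+o(1)$. The indices $a_l,c_l$ are all distinct, so both sets of reserved columns fit into $G_1$. The nullity is then at most $4\varepsilon N^2$ w.h.p.

Generic choices do at least as well as these special ones, and $\varepsilon$ was arbitrary. ∎

### B. Eliminating the Kernel

The next result shows that $o(N)$ further rows remove any remaining kernel of dimension $o(N^2)$.

**Proposition 8.** *Let $(\alpha_0,\beta_0)$ be admissible, $\alpha_1>\alpha_0$ and $\beta_1>\beta_0$. There is a constant $C$ such that w.h.p. $V$ has the following property.*

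*Let $X\in V$ be generic, and let $G_1,H_1$ be generic as in Proposition 7. For every integer $m\ge1$ and subspace $K\subset V$ with $\dim K\le m^2$, one can append at most $Cm$ rows to each of $G_1,H_1$ so that the resulting map $J_{X,G,H}$ is injective on $K$. In the tied case, this can be done with $H=G$.*

The proof has two main steps. A few new rows of $G$ cut $K$ down to a space in which each pixel row has only $O(m)$ degrees of freedom, and a few rows of $H$ do the same for pixel columns. A separate block of measurements is then injective on what remains. The details are in the appendix.

### C. Global Uniqueness

*Proof of Theorem 1.* For part 1, we may increase $\alpha_0,\beta_0$, keeping them below $\alpha,\beta$, so that $\alpha_0\beta_0\ge\theta$ in the phaseless case and $\alpha_0=\beta_0$ in the tied case. Choose $\alpha_0<\alpha_1<\alpha_2<\alpha$, and likewise for $\beta$. Let $y$ be the measurement map, linear or quadratic, formed from the first $\lfloor\alpha_2N\rfloor$ rows of $G$ and the first $\lfloor\beta_2N\rfloor$ rows of $H$.

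Apply Proposition 8 to the kernel $K$ from Proposition 7, with $m=o(N)$. In the linear case, note that the kernel of $Z\mapsto GZH^*$ is contained in that of $J_{X,G,H}$. We obtain, w.h.p., a choice of $X,G,H$ for which the derivative of $y|_V$ is injective. It is therefore injective for generic choices. Fix such a $V$ and generic rows defining $y$.

The set $\Sigma$ is semialgebraic, and $\dim\Sigma\le kq^2+sn'$. Let $B$ be the semialgebraic set of values $Y$ with $\dim(\Sigma\cap y^{-1}(Y))>sn'$. The fiber dimension formula gives $\dim B\le kq^2-1$. Since $y|_V$ is an immersion almost everywhere and $\dim V=kq^2$, almost surely $y(\hat X)\notin B$. Hence
$$\mathcal C=\{X\in\Sigma:y(X)=y(\hat X)\}$$
has dimension at most $sn'$.

Among the unused rows of $G$ and $H$, take $sn'+1$ disjoint pairs $(g,h)$. These are independent of each other and of $\mathcal C$, also in the tied case. For real $X\ne\pm\hat X$, the polynomial $|gXh^*|^2-|g\hat Xh^*|^2$ is nonzero, since for real $g,h$ it equals
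$$\big(g(X-\hat X)h^\top\big)\big(g(X+\hat X)h^\top\big).$$
Each pair thus imposes codimension at least one. By the counting principle, almost surely no element of $\mathcal C\setminus\{\pm\hat X\}$ matches all these measurements. In the linear case, use $g(X-\hat X)h^*$ instead.

For part 2, a nonzero $Z\in V$ with $GZH^*=0$ gives a line of images $\hat X+tZ$ with identical data. So recovery w.h.p. forces the linear map to be injective on $V$ w.h.p. This implies admissibility, since tying $H$ to $G$ cannot increase the generic rank.

Finally, if $\alpha\beta<\theta$, there are fewer intensities than $\dim V$ for large $N$. The constant rank theorem then gives a fiber of positive dimension through almost every $\hat X\in V$. ∎

*Proof of Theorems 2 and 3.* The function $\kappa$ is continuous and satisfies
$$\min\{\alpha\beta,2\alpha,2\beta,1\}\le\kappa(\alpha,\beta)\le2\min\{\alpha,\beta\}.$$
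For the left inequality, use $(2\alpha-1)_+(2\beta-1)_+\le\alpha\beta$ when $\alpha,\beta\le1$, and $\kappa(1,\beta)=\min\{2\beta,1\}$ otherwise. The positive statements now follow from Proposition 5 and Theorem 1.

If $\theta>\kappa(\alpha,\beta)$, then (3), with $N$ in place of $q$, gives a nonzero kernel on $V$ for every $G,H$ and large $N$. This covers $\theta>2\min\{\alpha,\beta\}$. The case $\theta>\alpha\beta$ was treated in the preceding proof. ∎

## V. Discussion and Conclusion

Theorem 2 answers the closing question of [1] at the level of noiseless identifiability. For balanced supports and $\alpha,\beta\le1/2$, the limiting sparsity ratio is $2\alpha\beta$ with phases and $\alpha\beta$ without them. The loss of phase thus costs exactly a factor of two in this range, and ignorance of the dictionary costs nothing at leading order.

In the setting of Theorem 3, $\hat X$ can be drawn from the interior of the box $[0,1]^{N\times N}$ used in [1]. The box then removes the sign ambiguity. It does not change the lower bound, which is local.

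Two examples show why the hypotheses matter.

- **Balance cannot simply be dropped.** Suppose every patch uses the $k=2b-1$ pixel atoms of its first row and first column. Inequality (5) below, and its transpose, force $\alpha,\beta\ge1/2$. At least $1/4$ measurement per pixel is then needed, although $\theta<2/b$ can be arbitrarily small.
- **No undersampling is possible uniformly over $\Sigma$.** If $k\ge b$, then $\Sigma$ contains every image supported on a given pixel column $z$. Its intensities depend only on $|Gz|$, which forces $\alpha\ge1$. Symmetrically, $\beta\ge1$.

The experiments in [1] involve noise and natural images, which our model does not cover. It remains open whether recovery near these thresholds is stable with constants independent of $N$, and how closely DOLPHIn or any efficient method can approach them. Overlapping patches are also left open.

## Appendix: Proof of Proposition 8

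**Step 1: A dimension bound for strips.** For a subspace $T\subset\mathbb R^b$, let $T\otimes\mathbb R^b$ denote the patches whose columns lie in $T$. We claim that
$$\mathbb E\dim\big(V_{11}\cap(T\otimes\mathbb R^b)\big)\le2\beta_0b\dim T.\tag{5}$$
Consider the images in $V$ all of whose patches lie in $T\otimes\mathbb R^b$. If $H$ has $\lceil\beta_0N\rceil$ rows, then $Z\mapsto ZH^*$ sends them into a space of dimension $2q\lceil\beta_0N\rceil\dim T$. A violation of (5) would give a kernel of expected dimension of order $N^2$, contradicting admissibility.

By Hoeffding's inequality, w.h.p. the support frequencies in every patch row and patch column are within $o(1)$ of their probabilities. We assume this from now on. The space $V_i\subset\mathbb R^{b\times N}$ of the $i$-th patch row then satisfies
$$\dim\big(V_i\cap(T\otimes\mathbb R^N)\big)\le(2\beta_0+o(1))N\dim T,$$
uniformly in $i$ and $T$.

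Fix an integer $L\ge2$ with $(1-1/L)\beta_1>\beta_0$ and $(1-1/L)\alpha_1>\alpha_0$. For a set $I$ of $L$ patch rows, let $V_I=\bigoplus_{i\in I}V_i$. Then
$$\dim\big(V_I\cap(T\otimes\mathbb R^N)\big)\le(2\beta_0+o(1))N\dim T\quad\text{for all }T\subset\mathbb R^{bL}.\tag{6}$$
To see this, let $T_i$ be the projection onto block $i$ of those vectors in $T$ whose earlier blocks vanish. Then $\sum_i\dim T_i=\dim T$. Filtering the left side of (6) by the first nonzero block embeds its $i$-th quotient in $V_i\cap(T_i\otimes\mathbb R^N)$, and (6) follows.

**Step 2: Injectivity on strips.** Let $M=\lfloor\beta_1N\rfloor$, and let $X_I$ be the part of $X$ in the patch rows $I$. We claim that for large $N$, generic $X,H_1$, and every $I$, the map
$$V_I\times\mathbb R^M\ni(Z,\omega)\longmapsto ZH_1^*-\mathrm i\,X_IH_1^*\operatorname{diag}(\omega)\tag{7}$$
is injective.

Generically $\operatorname{rank}X_I\ge L$, as one sees by keeping one nonzero patch in each of the $L$ patch rows, in distinct patch columns. Let $\Pi$ be the orthogonal projector onto $\ker X_I$. Stratify the nonzero $Z\in V_I$ by $t=\operatorname{rank}(Z\Pi)$.

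The column space $T$ of $Z\Pi$ and the matrix $Z(\mathrm{Id}-\Pi)$ each involve at most $(bL)^2$ parameters. Two matrices that share both differ by an element of $V_I\cap(T\otimes\mathbb R^N)$. By (6), the stratum has dimension at most
$$(2\beta_0+o(1))Nt+2(bL)^2.\tag{8}$$

Fix $Z$ in this stratum, and consider the vectors $h\in\mathbb C^N$ with $(Z-\mathrm i\sigma X_I)h=0$ for some real $\sigma$.

- For $\sigma=0$, they form a space of codimension at least $2\max\{t,1\}$.
- For $\sigma\ne0$, the complex rank of $Z-\mathrm i\sigma X_I$ is at least $t$, by restriction to $\ker X_I$. It is also at least $L/2$, since subtracting the conjugate matrix gives $-2\mathrm i\sigma X_I$. The union over $\sigma\ne0$ therefore has codimension at least $\max\{2t,L\}-1$.

Altogether, the codimension is at least $\max\{1,2t(1-1/L)\}$. If $(Z,\omega)$ lies in the kernel of (7), then all $M$ columns of $H_1^*$ belong to this set. This condition has codimension at least $M\max\{1,2t(1-1/L)\}$, which exceeds (8) for large $N$.

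The counting principle thus forces $Z=0$. Since the columns of $X_IH_1^*$ are generically nonzero, also $\omega=0$. This proves the claim. Its transposed version holds for $G_1$ and patch columns. Both are generic conditions, so they also hold together when $H_1=G_1$.

**Step 3: Restricting each pixel row.** Put $P=XH_1^*$. For a complex row vector $g$, define
$$\Phi_g(Z)=J_{X,g,H_1}(Z)=\Re\big(\overline{gP}\odot gZH_1^*\big).$$
Starting from $K$, repeatedly choose $g$ that maximizes the rank of $\Phi_g$ on the current space, and pass to the kernel. Maximal rank is generic, so we may also require that $gP$ have no zero entry.

Since $\dim K\le m^2$, one of the first $m$ steps has rank at most $m$. Stop after that step. Let $g$ be its vector, $\mathcal T$ the image of $\Phi_g$ on the space before the step, and $K'$ the kernel.

We use a classical observation on maps of maximal rank, cf. Flanders [15]. For $Z\in K'$ and any direction $g'$,
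$$\tfrac{d}{d\tau}\Phi_{g+\tau g'}(Z)\big|_{\tau=0}\in\mathcal T.\tag{9}$$
Otherwise, choose $Z_1,\dots,Z_{\dim\mathcal T}$ whose images form a basis of $\mathcal T$. For small $\tau\ne0$, the vectors $\Phi_{g+\tau g'}(Z_l)$ and $\tau^{-1}\Phi_{g+\tau g'}(Z)$ would be independent, contradicting maximality.

For $Z\in K'$, we have $gZH_1^*=\mathrm i\,gP\operatorname{diag}(\omega_Z)$ with a real vector $\omega_Z$ that depends linearly on $Z$. Substituting this into the derivative turns (9) into
$$\Re\Big(\overline{gP}\odot g'\big(ZH_1^*-\mathrm i\,P\operatorname{diag}(\omega_Z)\big)\Big)\in\mathcal T .$$
Take for $g'$ a coordinate vector, and then $\mathrm i$ times that vector. It follows that each row of $ZH_1^*-\mathrm i\,P\operatorname{diag}(\omega_Z)$ ranges over a space of dimension at most $2m$ as $Z$ ranges over $K'$.

By the injectivity of (7), the projection of $K'$ onto any $V_I$ has dimension at most $\ell:=2bLm$. In particular, so does its projection onto any pixel row.

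Let $G_2$ consist of the chosen vectors $g$. Applying the transposed argument to $K'$ gives a matrix $H_2$ with at most $m$ rows. The space
$$K''=K\cap\ker J_{X,G_2,H_1}\cap\ker J_{X,G_1,H_2}$$
has projections of dimension at most $\ell$ onto every pixel row and every pixel column.

**Step 4: A final block.** A matrix of rank $r\ge1$ is determined by $r$ rows and $r$ columns that meet in a nonsingular submatrix. Hence the elements of rank $r$ in $K''$ form a set of dimension at most $\min\{2r\ell,m^2\}$.

Fix such an element $Z$, and consider real matrices $G_3,H_3$ with $m'=3\ell$ rows. After factoring $Z$, the equation $G_3ZH_3^\top=0$ becomes $A_1A_2^\top=0$ for two free $m'\times r$ matrices. The solutions with $\operatorname{rank}A_1=a$, where $0\le a\le\min\{r,m'\}$, have codimension
$$(m'-a)(r-a)+m'a\ \ge\ \tfrac34\,m'\min\{r,m'\}\ >\ \min\{2r\ell,m^2\}.$$
By the counting principle, $Z\mapsto G_3ZH_3^\top$ is injective on $K''$ for generic real $G_3,H_3$. Generically, $G_3XH_3^\top$ also has no zero entry. Thus $J_{X,G_3,H_3}$ is injective on $K''$.

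Stack $G_1,G_2,G_3$ to form $G$, and $H_1,H_2,H_3$ to form $H$. In the tied case, stack $G_1,G_2,H_2,G_3,H_3$ to form $G=H$. In either case, $J_{X,G,H}$ contains the three blocks used in Steps 3 and 4, so it is injective on $K$. At most $(2+12bL)m$ rows have been appended. ∎
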